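# Memory Exponents of Deterministic Supervisors for Discrete Event Systems under Cyber Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We investigate how many states a deterministic supervisor needs under the ALTER attack model. Lin, Wang, Chen, and Yin characterized when such a supervisor exists and built it from an observer with an exponential state bound. We fix a finite plant and regular attack languages, and let an achievable specification with $m$ states vary. The smallest deterministic supervisor is then polynomial in $m$, so every attacked plant has a *memory exponent*. We prove that the memory exponents are exactly 0 and the real numbers $d\ge1$ that are the limit superior of a computable sequence of rationals. All of them occur with at most two strings per attack language, no actuator attacks, and one controllable event, which is observable and cannot be altered or forged. For each integer $k\ge2$, no algorithm can distinguish linear growth from growth $m^{k+o(1)}$. In contrast, if every attack language is a single string, there are no actuator attacks, and all controllable events are observable and cannot be altered or forged, then the worst-case size is $\Theta(m^\rho)$ for a computable rational $\rho$.

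**Index Terms**—Cyber-attacks, discrete event systems, deterministic control, state complexity.

## I. Introduction

A controller in a cyber-physical system knows the plant only through sensor reports. When an attacker can alter these reports, the controller must keep several explanations of them in memory at once. For a discrete event system (DES), this cost is measured by the number of states of the supervisor. We first review the results closest to ours.

In [2], sensor attacks are described by the ALTER model, in which each attackable transition has a language of possible reports. The closed-loop language is then not unique. It is bounded above by a *large language* and, as reviewed in [1], below by a *small language*.

In [1], a supervisor is called deterministic if these two languages coincide. CA-D-controllability and CA-D-observability are shown to characterize the specifications that such a supervisor can achieve. The supervisor is built from an observer, after the plant is refined so that the specification is a sub-automaton. For a fixed plant and a specification with $m$ states, the resulting bound is $2^{O(m)}$ states. The later paper [3] also uses observers, for large-language control.

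In [4], it is shown that supervisors under partial observation can need exponentially many states when the plant is allowed to grow. Exponential bounds for projections and for infimal observable superlanguages are obtained in [5] and [6]. The sizes of reduced supervisors under full and partial observation are compared in [7].

In [8], a string rewriting system is encoded in a decentralized observation problem, so that local decisions must be invariant under rewriting. This proves that the existence of local decision maps is undecidable.

This paper asks how far the supervisor of [1] can be reduced for a given finite plant with given regular attack languages. Let $f(m)$ be the worst-case number of states needed over achievable specifications with at most $m$ states. We know of no earlier determination of the growth of $f$, with or without attacks.

Our contributions are threefold. First, $f$ is always polynomially bounded, and the degree of our bound is optimal up to an additive 2. No such bound holds for large-language or small-language control alone. Second, suppose that there are no actuator attacks and that controllable events are observable and cannot be altered or forged. If each attack language has one string, we determine $f$ up to a constant factor, and its exponent is a computable rational. Third, and mainly, if two strings are allowed, the exponent can be any real $d\ge1$ that is the limit superior of a computable sequence of rationals. No other nonzero exponent is possible under any regular attack. Hence the best possible improvement of the bound in [1] cannot be computed from the plant.

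We borrow several tools. The simulation of machines by rewriting is due to Post [9], and rewriting is used to constrain decisions in [8]. The second contribution uses Shearer's inequality [10] in the way it is used for database joins in [11]. Descriptions of growth rates by computability have precedents in group theory [12] and symbolic dynamics [13]. Coprime cycles and the "$n$-th letter from the end" language are standard devices in state complexity.

Section II reviews the model and defines the memory exponent. Section III proves the polynomial bound. Sections IV and V treat attack languages with one and two strings, respectively. Section VI gives an example.

## II. Discrete Event Systems under Cyber-Attacks

We follow [1], [2]. The plant is a finite deterministic automaton $G=(X,\Sigma,\xi,x_0)$ generating $L(G)$. The controllable, uncontrollable, and observable events form the sets $\Sigma_c$, $\Sigma_{uc}$, and $\Sigma_o$. The events in $\Sigma_c^a\subseteq\Sigma_c$ are subject to actuator attacks.

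Each transition $tr=(x,\sigma,x')$ has a set $A_{tr}\subseteq\Sigma_o^*$ of possible reports. If $tr$ is attackable, this is its attack language, which we assume nonempty and regular. Otherwise it is $\{\sigma\}$ or $\{\varepsilon\}$, according as $\sigma$ is observable or not. For a string $s$ feasible from $x$, let $\Phi_x(s)$ be the concatenation of these sets along its path, and let $\Phi=\Phi_{x_0}$. We call $G$ with these data an *attacked plant*.

A supervisor is a map $\mathcal S:\Sigma_o^*\to2^\Sigma$ with $\Sigma_{uc}\subseteq\mathcal S(v)$. Its large language $L_a$ and small language $L_r$ are closed sublanguages of $L(G)$ containing $\varepsilon$. For $w$ in the respective language and $w\sigma\in L(G)$,

$$w\sigma\in L_a\iff\sigma\in\Sigma_c^a\ \vee\ (\exists v\in\Phi(w))\ \sigma\in\mathcal S(v),$$

$$w\sigma\in L_r\iff\sigma\notin\Sigma_c^a\ \wedge\ (\forall v\in\Phi(w))\ \sigma\in\mathcal S(v).$$

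We say that $\mathcal S$ *achieves* $J$ if $L_a=L_r=J$.

**Definition 1** ([1]). A closed language $J\subseteq L(G)$ is *CA-D-controllable* if $J(\Sigma_{uc}\cup\Sigma_c^a)\cap L(G)\subseteq J$ and $J\subseteq(\Sigma-\Sigma_c^a)^*$. It is *CA-D-observable* if there are no $w,w'\in J$ and $\sigma\in\Sigma$ with $w\sigma\in J$, $w'\sigma\in L(G)-J$, and $\Phi(w)\cap\Phi(w')\ne\emptyset$.

By [1, Theorem 1], a nonempty closed regular $J\subseteq L(G)$ is achieved by some supervisor if and only if it has both properties. We call such a language *achievable*.

**Lemma 1.** Let $J$ be nonempty, closed, and CA-D-controllable. Then $\mathcal S$ achieves $J$ if and only if, for all $w\in J$, $v\in\Phi(w)$, and $\sigma\in\Sigma_c$ with $w\sigma\in L(G)$,

$$\sigma\in\mathcal S(v)\iff w\sigma\in J.\tag{1}$$

*Proof.* By CA-D-controllability, no event of $\Sigma_c^a$ is feasible after a string of $J$, and uncontrollable events do not leave $J$. So (1) gives $L_a=L_r=J$ by induction on length. Conversely, $w\sigma\in J=L_r$ forces $\sigma\in\mathcal S(v)$, and $w\sigma\notin J=L_a$ forces $\sigma\notin\mathcal S(v)$. ∎

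Let $J/w=\{s:ws\in J\}$. The number $\|J\|$ of nonempty residuals $J/w$ is the number of states of the minimal automaton generating $J$. A supervisor *has $n$ states* if $\mathcal S(v)$ is a function of the state reached by $v$ in an $n$-state deterministic automaton over $\Sigma_o$. Transitions that we leave unspecified are self-loops.

**Definition 2.** Let $\mu(J)$ be the least number of states of a supervisor achieving $J$. For a fixed attacked plant, let

$$f(m)=\max\{\mu(J):J\text{ achievable},\ \|J\|\le m\},$$

where $\max\emptyset=1$. The *memory exponent* is $\limsup_{m\to\infty}\log f(m)/\log m$.

Constants in asymptotic notation may depend on the attacked plant. If all plant states are marked, the deterministic supervisors are exactly the nonblocking ones [1, Theorem 2]. In that case our results also describe nonblocking control.

As in [1], let $G^\pi_\varepsilon$ be the nondeterministic automaton obtained from $G$ as follows. Each attackable transition $tr$ is replaced by a trim deterministic automaton $F_{tr}$ marking $A_{tr}$, entered and left by $\varepsilon$-moves. Unobservable events are replaced by $\varepsilon$. Let $Z\supseteq X$ be the resulting state set and $N=|Z|$.

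For $z$ in $F_{tr}$, let $x(z)$ be the target of $tr$, and fix a string $r_z$ leading from $z$ to a marked state of $F_{tr}$. For $z\in X$, put $x(z)=z$ and $r_z=\varepsilon$. We say that $w$ *explains* $(v,z)$ if some path from $x_0$ to $z$ has label $v$ and the plant transitions that it traverses or enters spell $w$. In that case,

$$\xi(x_0,w)=x(z),\qquad vr_z\in\Phi(w).\tag{2}$$

## III. Polynomial Bounds for Deterministic Supervisors

The following lemma shows that a deterministic supervisor needs at most one state of the specification for each state of the plant.

**Lemma 2.** Let $J$ be achievable. If $w,w'\in J$ lead to the same plant state and $\Phi(w)\cap\Phi(w')\neq\emptyset$, then $J/w=J/w'$.

*Proof.* Otherwise, let $s\sigma$ be a shortest string in exactly one of the residuals, say in $J/w$. Then $ws,w's\in J$ have a common observation, $ws\sigma\in J$, and $w's\sigma\in L(G)-J$. This contradicts CA-D-observability. ∎

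**Theorem 1** (Polynomial Bound). Every achievable $J$ satisfies

$$\|J\|/|X|\le\mu(J)\le(\|J\|+1)^N.$$

*Proof.* Form a nondeterministic automaton on the pairs $(z,K)$, where $K$ is a nonempty residual of $J$. It starts at $(x_0,J)$ and follows $G^\pi_\varepsilon$. A move that traverses or enters a plant transition labeled $\sigma$ requires $\sigma\in K$ and replaces $K$ by $K/\sigma$. After $v$, its subset automaton is in the state

$$\Lambda(v)=\{(z,J/w):w\in J\text{ explains }(v,z)\}.$$

By (2) and Lemma 2, $\Lambda(v)$ has at most one pair for each $z$. So there are at most $(\|J\|+1)^N$ such sets.

Like the optimistic supervisor of [1], enable $\sigma\in\Sigma_c$ when $\sigma\in K$ for some $(z,K)\in\Lambda(v)$ with $z\in X$. This happens exactly when $w'\sigma\in J$ for some $w'$ with $v\in\Phi(w')$. Thus (1) holds by CA-D-observability.

For the lower bound, fix one report for each transition. This selects an observation $v(w)\in\Phi(w)$. By (1), for $w\in J$, the plant state after $w$ and the supervisor state after $v(w)$ determine $J/w$. ∎

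Call a real number *limsup-computable* if it is the limit superior of a computable sequence of rationals.

**Corollary 1.** The memory exponent is limsup-computable and lies in $\{0\}\cup[1,N]$.

*Proof.* There are finitely many closed $J$ with $\|J\|\le m$. Inclusion in $L(G)$ and CA-D-controllability are decidable. For a finite-state supervisor, (1) is decided by reachability in its product with the automaton on pairs $(z,K)$. Trying all supervisors with at most $(m+1)^N$ states therefore computes $f(m)$. Approximating $\log f(m)/\log m$ within $1/m$ gives the required sequence.

If only finitely many languages are achievable, $f$ is bounded. Otherwise, Theorem 1 gives $f(m)\ge m/|X|$ for infinitely many $m$. ∎

The next proposition shows that Theorem 1 depends on achieving both languages with the same supervisor.

**Proposition 1.** There are a three-state attacked plant and languages $J_n$, $n\ge1$, with $\|J_n\|\le n+5$ and the following property. Some supervisor has $L_a=J_n$ and some supervisor has $L_r=J_n$, but every supervisor of either kind has at least $2^n$ states.

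*Proof.* Let $L(G)$ be the closure of $\{0,1\}^*\{\alpha,\beta\}\{0,1\}^*\{c_0,c_1\}$, with $\Sigma_o=\Sigma$, $\Sigma_c=\{c_0,c_1\}$, and $\Sigma_c^a=\emptyset$. The attack languages are $\{\alpha,\varepsilon\}$ for $\alpha$ and $\{\beta,\alpha\}$ for $\beta$. For binary $u,u'$, define $F$ with values in $\{0,1\}$ by

$$F(u\beta u')=0\iff|u'|=n,\qquad F(u\alpha u')=0\iff u'\in0\{0,1\}^{n-1}.$$

Let $J_n$ consist of the plant strings without $c_0,c_1$ and the strings $wc_{F(w)}$. It is generated with $n+1$ countdown states and four others: the initial state, the state after $\alpha$, a state where $F$ stays 1, and the terminal state.

Every $w$ in the domain of $F$ has an observation shared with no string of the other value. If $w=u\alpha u'$ with $u'\in1\{0,1\}^{n-1}$, take $uu'$. Otherwise take $w$ itself. Hence enabling $c_b$ at $v$ when all strings in the domain with observation $v$ have value $b$ gives $L_a=J_n$. Enabling it when some such string has value $b$ gives $L_r=J_n$.

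Now let $|u'|=n$. If $L_a=J_n$, then $u\beta u'c_1\notin J_n$ forces $c_1\notin\mathcal S(u\alpha u')$. Hence $c_1\in\mathcal S(uu')$ if and only if $u'$ begins with 1. If $L_r=J_n$, then $u\beta u'c_0\in J_n$ forces $c_0\in\mathcal S(u\alpha u')$. Hence $c_0\in\mathcal S(uu')$ if and only if $u'$ begins with 0. In both cases $\mathcal S$ determines the $n$-th letter from the end, so distinct binary words of length $n$ lead to distinct states. ∎

## IV. Memory Exponents under Single-Valued Attacks

In this section we make two assumptions.

- **(A1)** Every attack language has exactly one string.
- **(A2)** $\Sigma_c^a=\emptyset$. Controllable events are observable, are not attackable, and occur in no attack language.

We regard $\Phi(w)$ as a string. For $u\in\Sigma_o^*$, let $\langle u\rangle\subseteq Z\times Z$ consist of the pairs joined by a path labeled $u$ in $G^\pi_\varepsilon$. These relations form a finite monoid. Let $E(u)=\{z:(x_0,z)\in\langle u\rangle\}$. A *query* is a string in $\Sigma_o^*\Sigma_c$. Let $D_z$ be the set of queries that label a path from $z$.

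**Definition 3.** A *loop* is a pair $(y,t)$ such that $t\ne\varepsilon$, $\langle tt\rangle=\langle t\rangle$, and $y=E(u)=E(ut)$ for some $u$. For a query $q$, put

$$B(q)=\{z\in y:tq\in D_z\},$$

and let $\mathcal B$ be the family of nonempty sets $B(q)$. The *value* of the loop is

$$\min\Big\{\sum_{z\in y}\theta_z:\ \theta\ge0,\ \sum_{z\in B}\theta_z\ge1\text{ for all }B\in\mathcal B\Big\}.\tag{3}$$

Let $\rho$ be the largest value of a loop, or 0 if there is no loop.

Intuitively, $B(q)$ lists the states at which the specification must remember the answer to $q$. It depends only on $y$, $\langle t\rangle$, and $\langle q\rangle$. So $\rho$ is a rational number computable from the attacked plant.

We use the weighted form of Shearer's inequality [10], [11]. Let $R=(R_B)_{B\in\mathcal B}$ be a random vector with finitely many values, and let $\theta$ be feasible in (3). Then the entropy $H$ satisfies

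$$H(R)\le\sum_z\theta_zH\big((R_B)_{B\ni z}\big).$$

**Theorem 2** (Single-Valued Attacks). Under (A1) and (A2), $f(m)=\Theta(m^\rho)$.

*Proof.* (UPPER BOUND) Let $\mathcal S$ achieve $J$, with $\|J\|\le m$. Call $v$ *permitted* if $\sigma\in\mathcal S(v')$ for each prefix $v'\sigma$ of $v$ with $\sigma\in\Sigma_c$. By (A1) and (A2), a plant string $w$ is in $J$ if and only if $\Phi(w)$ is permitted. Put

$$R(v)=\{q\text{ a query}:vq\text{ is permitted and }E(vq)\ne\emptyset\}.$$

For a letter $a$, $R(va)$ is the set of queries $q$ with $aq\in R(v)$. So the sets $R(v)$ are the states of a deterministic automaton. Enabling the controllable events in $R(v)$ satisfies (1). It remains to count these sets.

Suppose $z\in E(v)$, and let $w$ explain $(v,z)$. No controllable event is read inside any $F_{tr}$. So the queries in $D_z$ are the strings $q=r_z\Phi_{x(z)}(s)$ with $s\in\Sigma^*\Sigma_c$ feasible from $x(z)$, and for these $vq=\Phi(ws)$. Therefore

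$$R(v)\cap D_z=\{r_z\Phi_{x(z)}(s):s\in(J/w)\cap\Sigma^*\Sigma_c\}.\tag{4}$$

For fixed $z$, the right side has at most $m+1$ values.

Let $C$ be a sufficiently large constant and $|v|\ge C$. Color each pair of cut positions in the last $C$ letters of $v$ by the relation of the factor between them. Ramsey's theorem gives adjacent nonempty factors $t_1,t$ with $\langle t_1\rangle=\langle t\rangle=\langle t_1t\rangle$. Thus $v=utt'$, where $u$ ends in $t_1$, $|tt'|\le C$, and $(E(u),t)$ is a loop. Since $R(ut)$ and $t'$ determine $R(v)$, it suffices to fix a loop $(y,t)$ and count the sets $R(ut)$ with $E(u)=y$.

Each such set is the disjoint union of the parts

$$R_B=\{q\in R(ut):B(q)=B\},\qquad B\in\mathcal B.$$

For $z\in y$, the parts with $B\ni z$ are determined by $R(u)\cap D_z$. By (4), they jointly take at most $m+1$ values. In particular, there are finitely many sets $R(ut)$. Shearer's inequality for a uniformly chosen one bounds their number by $(m+1)^\rho$.

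(LOWER BOUND) We may assume $\rho>0$. Take a loop $(y,t)$ of value $\rho$, and $u$ with $E(u)=y$. By linear programming duality, the members of $\mathcal B$ have nonnegative weights of total $\rho$ such that the members containing any given $z$ weigh at most 1 in total. Moving weight to subsets preserves this. So we may put all weight on the inclusion-minimal members $B_1,\dots,B_r$. Call their weights $\eta_i$, and choose $q_i$ with $B(q_i)=B_i$.

For an integer $M\ge1$, let $p_i$ be the largest power of the $i$-th prime not exceeding $M^{\eta_i}$. Then

$$p:=\prod_ip_i=\Omega(M^\rho),\qquad\prod_{i:\,z\in B_i}p_i\le M\quad(z\in y).\tag{5}$$

Let $W=\{ut^nq_i:1\le i\le r,\ n\ge1,\ p_i\mid n\}$. The supervisor that disables $\sigma$ at $v$ exactly when $v\sigma\in W$ achieves

$$J=\{w\in L(G):\text{no prefix of }\Phi(w)\text{ is in }W\}.$$

Since $\langle t^n\rangle=\langle t\rangle$, for $z\in y$ and $n\ge1$ we have

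$$t^nq_i\in D_z\iff z\in B_i.\tag{6}$$

We first show that $\|J\|=O(M)$. Let $w\in J$ lead to $x$, and let $v=\Phi(w)$. The residual $J/w$ is determined by $x$ and $W_w=\{q\in D_x:vq\in W\}$. There are $O(1)$ strings $v$ shorter than $u$, so assume $|v|\ge|u|$. Call a query *long* if it is longer than every $q_i$. The members of $W_w$ that are not long give $O(1)$ possibilities.

If $W_w$ has a long member, then $v=ut^nt'$ with $n\ge0$ and $t'$ a proper prefix of $t$. Let $z\in y$ be a state visited by the path of $w$ after reading $ut^n$. By (6), the long members of $W_w$ are exactly the long $q\in D_x$ such that $t'q=t^jq_i$ for some $j\ge1$ and some $i$ with $z\in B_i$ and $p_i\mid n+j$. They are determined by $x,z,t'$ and the residues of $n$ modulo the $p_i$ with $z\in B_i$. By (5), there are $O(M)$ possibilities.

We next show that $\mu(J)\ge p$. Suppose $t^{n'}q_j$ is a prefix of $t^nq_i$, with $n,n'\ge1$. Then $B_i\subseteq B_j$ by (6), so $i=j$ by minimality. If the prefix is proper, then $n'<n$ and $q_i$ is a prefix of $t^{n-n'}q_i$, hence of a power of $t$. Every state in a member of $\mathcal B$ starts paths labeled by all powers of $t$, so it then belongs to $B_i$. This forces $r=1$ and $p=p_1$.

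Consequently, for $1\le n\le p$, no proper prefix of $ut^nq_i$ is in $W$, and $ut^nq_i\in W$ if and only if $p_i\mid n$. This string labels a path from $x_0$. By Lemma 1, every supervisor achieving $J$ must therefore disable its last event exactly when $p_i\mid n$.

Suppose such a supervisor has the same state after $ut^n$ and $ut^{n+\delta}$, where $1\le n<n+\delta\le p$. It then has the same state after $ut^{p-\delta}$ and $ut^p$. So every $p_i$ divides $\delta$, which is impossible. Hence $\mu(J)\ge p=\Omega(M^\rho)$. Since $M$ is arbitrary and $f$ is nondecreasing, $f(m)=\Omega(m^\rho)$. ∎

**Corollary 2.** Under (A1) and (A2), the memory exponents are exactly 0 and the rationals $\rho\ge1$. For every $N\ge3$, the exponent $N-2$ occurs with $|Z|=N$.

*Proof.* Let $1\le j\le k$. Take the plant generating the prefixes of the strings $h_ia^nc_B$, where $n\ge0$, $B$ is a $j$-element subset of $\{1,\dots,k\}$, and $i\in B$. Only the $h_i$ are unobservable, only the $c_B$ are controllable, and there are no attacks. It has an initial state, a terminal state, and a state $i$ after each $h_i$, so $N=k+2$.

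In every loop of positive value, $y=\{1,\dots,k\}$ and $\mathcal B$ consists of all $j$-element subsets. By symmetry, (3) equals $k/j$. Taking $j=1$ gives $N-2$. Any plant with finite $L(G)$ has exponent 0. Corollary 1 and Theorem 2 exclude all other values. ∎

## V. Memory Exponents under Two-Valued Attacks

We now keep (A2) and allow a second string in the attack languages.

**Theorem 3** (Two-Valued Attacks). Let $d\ge1$ be limsup-computable. There is an attacked plant with memory exponent $d$ in which (A2) holds, all events are observable, exactly one event is controllable, and every attack language has at most two strings. If $d$ is the limit of a computable sequence of rationals, the plant can be chosen with $f(m)=m^{d+o(1)}$.

The idea is as follows. For each $n$, the attacks tie two families of control decisions to the same pair of bits of the specification. If the bits differ, the first family forces about $2^{n^2}$ states in the specification. The second forces about $2^{d_nn^2}$ states in the supervisor, where $\limsup d_n=d$. So no achievable specification can impose the second cost without paying the first. We construct the plant in three steps.

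*Step 1: A machine.* Fix an integer $k\ge d$ and a Turing machine that prints a sequence of rationals with limit superior $d$. For $n\ge1$, let $d_n$ be the last term completed within $n$ steps, clipped to $[1,k]$. If there is none, let $d_n=1$. Then $\limsup d_n=d$, and $d_n\to d$ if the original sequence converges. Put

$$\ell_0(n)=n^2,\qquad\ell_1(n)=\lfloor d_nn^2/k\rfloor\le n^2.$$

Both functions are computable in space $O(n)$.

We use a deterministic linear bounded automaton with tapes $\vdash\omega\dashv$, where $\omega\in\Gamma^n$ and $n\ge1$. It neither changes nor crosses the end markers, and it writes no new ones. Each symbol of $\Gamma$ carries a ternary digit and some work space. The digits form a counter, which can reach $n^2<3^n$. The blank $\square\in\Gamma$ has digit 0, and $T_n$ denotes the tape $\vdash\square^n\dashv$. A *configuration of size $n$* is a tape with a state letter inserted just before the scanned symbol.

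The machine has states $\mathrm{start}_\kappa$ and $\mathrm{pop}_\kappa$ for $\kappa\in\{0,1\}$, and a state $\mathrm{test}$. It has no moves from $\mathrm{pop}_\kappa$ or $\mathrm{test}$. From $\mathrm{start}_\kappa\vdash\omega\dashv$, for *every* $\omega\in\Gamma^n$, it clears the work space, computes $\ell_\kappa(n)$, and compares it with the counter value $j$.

- If $j<\ell_\kappa(n)$, it stops at the left marker in state $\mathrm{pop}_\kappa$, with counter value $j+1$.
- Otherwise, it stops in the configuration $\mathrm{test}\,T_n$.

Such a machine exists when $\Gamma$ is large enough. We add state letters $e_1,\dots,e_k,g_0,g_1$, which occur in no move.

*Step 2: A rewriting system.* Let $\Delta$ consist of the tape symbols, the end markers, the state letters, and two new letters 0 and 1. Let $\mathcal R$ contain the following rules, where $b,b',\kappa\in\{0,1\}$ and $1\le i\le k$.

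- **(R1)** For each move from state $q$ to $q'$ that rewrites $a$ as $a'$: $qa\to q'a'$ if the head stays, $qa\to a'q'$ if it moves right, and $a''qa\to q'a''a'$ for all $a''\in\Gamma\cup\{\vdash\}$ if it moves left.
- **(R2)** $e_i\vdash\ \to\ \mathrm{start}_1\vdash$.
- **(R3)** $b\,\mathrm{pop}_\kappa\vdash\ \to\ \mathrm{start}_\kappa\vdash$.
- **(R4)** $b\,\mathrm{test}\vdash\ \to\ g_b\vdash$.
- **(R5)** $b\,g_{b'}\vdash\ \to\ g_{b'}\vdash$.

Let $\equiv$ be the least equivalence on $\Delta^*$ such that $0y\equiv y$ and $y\lambda y'\equiv y\lambda'y'$ for all words $y,y'$ and rules $\lambda\to\lambda'$. Whenever we count letters from the end of a word, we pad it on the left with zeros.

A word is *well formed of size $n$* if it is a binary word $u$ followed by a configuration of size $n$. Regard $u$ as a stack with its top on the right and infinitely many zeros beneath it. Rules (R1)–(R4) then define a deterministic process. Let $U_n$ be the set of well-formed words of size $n$ from which this process reaches, in zero or more steps, a configuration beginning with $g_1\vdash$.

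**Lemma 3.**

(a) Let $b$ be the $(\ell_\kappa(n)+1)$-th letter from the end of a binary word $u$. Then $u\,\mathrm{start}_\kappa T_n\equiv g_bT_n$. Moreover, $ue_iT_n\equiv u\,\mathrm{start}_1T_n$.

(b) $U_n$ is a union of $\equiv$-classes and is accepted by a deterministic automaton with $2^{n^2+O(n)}$ states.

*Proof.* (a) Prepend $n^2+1$ zeros. The counter starts at 0, so (R3) removes exactly $\ell_\kappa(n)$ letters. Rule (R4) then reads $b$, and (R5) removes the rest of the stack. The second claim is (R2).

(b) If two words differ by one rule application or by a leading zero, then either both are well formed of the same size or neither is well formed. In a well-formed word, every rule application involves the unique state letter. So it is either the next step of the process or an application of (R5). Neither changes membership in $U_n$, and neither does a leading zero.

Start the process from any configuration of size $n$. After its first use of (R3), it is at the left marker in a state $\mathrm{start}_\kappa$. By Step 1, it then uses (R3) at most $n^2$ more times and (R4) once. Thus membership in $U_n$ depends only on the configuration and the last $n^2+2$ letters of $u$. An automaton can store these letters and then the $n+3$ letters of the configuration. ∎

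*Step 3: The plant.* Let $V=\{0,1\}^k$, and identify the two constant vectors with the letters 0 and 1. The events are the members of $\Delta\cup V$, the rules in $\mathcal R$, and new letters $h_0,\dots,h_k,c$. All are observable, only $c$ is controllable, and $\Sigma_c^a=\emptyset$. Let $G$ be the minimal automaton generating the closure of $L_0c$, where

$$L_0=h_0(\Delta\cup\mathcal R)^*\ \cup\ \bigcup_{i=1}^kh_iV^*e_i\{T_n:n\ge1\}.$$

The attackable transitions are listed in Table I.

**Table I. Attack languages**

| Transition | Attack language |
|---|---|
| $h_0$ | $\{\varepsilon,0\}$ |
| $h_i$, $1\le i\le k$ | $\{\varepsilon\}$ |
| a rule $\lambda\to\lambda'$ | $\{\lambda,\lambda'\}$ |
| a nonconstant vector $a$ in the branch of $h_i$ | $\{a,a_i\}$, where $a_i$ is its $i$-th coordinate |

For a prefix $w$ of a string in $L_0$, define $\nu(w)\in\Delta^*$ as follows. Delete the initial $h_i$, replace each rule by its left side and, if $i\ge1$, replace each vector by its $i$-th coordinate. Then $\nu(w)\in\Phi(w)$.

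Call $\varphi:\Delta^*\to\{0,1\}$ *invariant* if it is constant on $\equiv$-classes. Let $|\varphi|$ be the least number of states of a deterministic automaton computing $\varphi$, and put

$$J_\varphi=\overline{L_0}\cup\{wc:w\in L_0,\ \varphi(\nu(w))=1\}.$$

For $v\in\Phi(L_0)$, put $\hat v=v$ if $v\in\Delta^*$. Otherwise $v$ contains a nonconstant vector and hence exactly one letter $e_i$. In that case, obtain $\hat v$ by replacing every vector by its $i$-th coordinate. Table I gives

$$\hat v\equiv\nu(w)\qquad(w\in L_0,\ v\in\Phi(w)).\tag{7}$$

Indeed, in the branches $i\ge1$ the two sides are equal. In branch 0 they differ by rule applications and possibly a leading zero.

**Lemma 4.** The achievable languages are exactly the $J_\varphi$ with $\varphi$ invariant and $|\varphi|$ finite. Furthermore, $|\varphi|\le\|J_\varphi\|\le|X|\,|\varphi|$.

*Proof.* For $y\in\Delta^*$, the residual $J_\varphi/h_0y$ determines the function $y'\mapsto\varphi(yy')$. Conversely, for $w\in\overline{L_0}$, the plant state and the function $y'\mapsto\varphi(\nu(w)y')$ determine $J_\varphi/w$. After $c$, the plant is in its terminal state and the residual is $\{\varepsilon\}$. This proves the inequalities.

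Let $J$ be achievable. Controllability gives $\overline{L_0}\subseteq J$. By CA-D-observability, two strings of $L_0$ with a common observation agree on whether $c$ is legal. Put $\varphi(y)=1$ if and only if $h_0yc\in J$. Since $w$ and $h_0\nu(w)$ share the observation $\nu(w)$, we have $J=J_\varphi$.

For a rule $r=(\lambda\to\lambda')$, the string $h_0yry'$ shares an observation with each of $h_0y\lambda y'$ and $h_0y\lambda'y'$. The strings $h_0y$ and $h_00y$ share the observation $0y$. So $\varphi$ is invariant.

Conversely, every $J_\varphi$ is CA-D-controllable. If $\varphi$ is invariant, (7) shows that $J_\varphi$ is CA-D-observable. ∎

*Proof of Theorem 3.* By Lemma 1 and (7), for invariant $\varphi$, a supervisor achieves $J_\varphi$ if and only if

$$c\in\mathcal S(v)\iff\varphi(\hat v)=1\qquad(v\in\Phi(L_0)).\tag{8}$$

(LOWER BOUND) Let $\varphi$ be the indicator of $U_n$, so that $\varphi(g_bT_n)=b$. By Lemmas 3(b) and 4, $J_\varphi$ is achievable and $\|J_\varphi\|\le m_n:=2^{n^2+Cn}$ for an integer constant $C$.

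Take distinct words $v,v'\in V^{\ell_1(n)+1}$, differing in coordinate $i$ of their $j$-th letter. Append $0^{j-1}e_iT_n$ to both. The results are observations of strings in the branch of $h_i$. By Lemma 3(a) and (8), $c$ must be enabled after exactly one of them. So $v$ and $v'$ lead to different supervisor states, and

$$f(m_n)\ge2^{k(\ell_1(n)+1)}\ge2^{d_nn^2}.\tag{9}$$

(UPPER BOUND) Let $J_\varphi$ be any achievable language with $\|J_\varphi\|\le m$. By Lemma 4, $\varphi$ is computed by a deterministic automaton $\mathcal A$ with at most $m$ states. Call $n$ *active* if $\varphi(g_0T_n)\ne\varphi(g_1T_n)$.

Suppose $n$ is active. By Lemma 3(a), two binary words of length $n^2+1$ that differ at position $j$ receive different values of $\varphi$ after we append $0^{j-1}\mathrm{start}_0T_n$. They therefore lead to different states of $\mathcal A$. Hence

$$n\text{ is active}\ \Longrightarrow\ 2^{n^2}\le m.\tag{10}$$

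Let $\ell$ be the maximum of $\ell_1(n)+1$ over active $n$, or 0 if no $n$ is active. By Lemma 3(a), for binary $u$ the value $\varphi(ue_iT_n)$ depends only on $n$ and the last $\ell$ letters of $u$. For inactive $n$, it does not depend on $u$ at all.

We build a supervisor whose states are those of $\mathcal A$ together with the words in $V^\ell$. For each state $p$ of $\mathcal A$ reachable by a binary word, fix such a word $u_p$.

1. The supervisor starts in the initial state of $\mathcal A$. In states of $\mathcal A$, it follows $\mathcal A$ on letters of $\Delta$ and enables $c$ exactly when the output is 1.
2. When a nonconstant vector $a$ arrives in state $p$, it moves to the word formed by the last $\ell$ letters of $u_pa$.
3. In $V^\ell$, it appends each further vector and keeps the last $\ell$ letters.
4. When $e_i$ arrives in $V^\ell$, it takes the word $u'$ of $i$-th coordinates of the stored vectors and moves to the state of $\mathcal A$ reached by $u'e_i$.

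For $v\in\Delta^*$, (8) is immediate. For any other $v\in\Phi(L_0)$, the supervisor evaluates $\varphi$ on $\hat v$ after two changes. It replaces the part before the first nonconstant vector by $u_p$, which reaches the same state of $\mathcal A$. It then keeps only the last $\ell$ letters before $e_i$. Neither change affects the value, so (8) holds.

Thus $\mu(J_\varphi)\le m+2^{k\ell}$. With (10), this gives

$$f(m)\le m+2^k\max\{2^{d_nn^2}:n\ge1,\ 2^{n^2}\le m\}.\tag{11}$$

For each $\delta>0$, we have $d_n\le d+\delta$ for all but finitely many $n$. So (11) gives $f(m)=O(m^{d+\delta})$. Together with (9), this shows that the memory exponent is $d$. If $d_n\to d$, then $f(m)=m^{d+o(1)}$, because $f$ is nondecreasing and $\log m_{n+1}/\log m_n\to1$. ∎

**Corollary 3** (All Memory Exponents). A real number is the memory exponent of a finite plant with regular attack languages if and only if it is 0, or is limsup-computable and at least 1.

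*Proof.* Combine Corollary 1 and Theorem 3. The plant with $L(G)=\{\varepsilon,c\}$ has exponent 0. ∎

In particular, $\sqrt2$ is a memory exponent. So is the noncomputable number $1+\sum_{j\in K}2^{-j}$, where $K$ is the halting set.

**Corollary 4** (Undecidability). Fix an integer $k\ge2$. No algorithm decides whether $f(m)=O(m)$ or $f(m)=m^{k+o(1)}$, given a plant that satisfies the restrictions of Theorem 3 and one of these two estimates.

*Proof.* Given a Turing machine, let $d_n=k$ if it halts within $n$ steps, and let $d_n=1$ otherwise. Steps 1–3 are effective for this sequence. If the machine never halts, (11) gives $f(m)\le(2^k+1)m$. If it halts, (9) and (11) give $f(m)=m^{k+o(1)}$. ∎

## VI. An Illustrative Example

A robot enters one of three circular lanes (events $h_1,h_2,h_3$), completes any number of laps (event $a$), and leaves through a door. The doors are $c_{12},c_{13},c_{23}$, and $c_{ij}$ is accessible from lanes $i$ and $j$. All events are observable, only the doors are controllable, and there are no actuator attacks. Theorem 2 applies in each of the following cases.

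*Case 1.* There is no sensor attack. Each loop of positive value contains one lane, so $f(m)=\Theta(m)$.

*Case 2.* The attacker deletes $h_1,h_2,h_3$. Then $\mathcal B=\{\{1,2\},\{1,3\},\{2,3\}\}$, so $f(m)=\Theta(m^{3/2})$. For instance, close the three doors when the lap count is a multiple of 7, 8, and 9, respectively. This specification has $56+63+72+2=193$ states. Its smallest supervisor has 504.

*Case 3.* The attacker only replaces $h_2$ by $h_1$. For the loop on lanes 1 and 2, $\mathcal B=\{\{1,2\},\{1\},\{2\}\}$, so $f(m)=\Theta(m^2)$. For instance, close $c_{13}$ in lane 1 at multiples of 93 and $c_{23}$ in lane 2 at multiples of 97, and impose nothing else. This specification also has 193 states, but it needs at least $93\cdot97=9021$ supervisor states.

The attack in Case 3 hides less than the attack in Case 2, yet it has the larger exponent. The reason is that it leaves more specifications achievable.

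## VII. Conclusions

We have studied how far the deterministic supervisors of [1] can be reduced for a fixed finite plant with regular attack languages. (1) Their size is polynomial in that of the specification. (2) Under (A1) and (A2), the optimal exponent is a computable rational. (3) In general, the optimal exponents are exactly 0 and the limsup-computable reals of value at least 1. All of them occur under (A2) with at most two strings per attack language, and the exponent cannot be computed from the plant. It remains open whether the exponent is rational and computable under (A1) alone, for example when some controllable events are unobservable.
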